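# How Many Neighbors Does Kernel Cut Need? A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Cut segments an image by minimizing a pairwise clustering criterion plus an MRF regularizer, and its best reported results use a $k$-nearest-neighbor (KNN) kernel. We ask how large $k$ must be for this joint energy to be minimized by the right segmentation. For an $n$-pixel image whose regions have overlapping feature distributions, the answer is of order $\sqrt n$. Below that order, a few scattered pixels with nearly equal features beat the true regions at every regularization weight. We prove a version of this obstruction for arbitrary images. For images with independent pixels, we show that the scattered sets are the only effect of noise on the minimum energy. When the features lie on a closed manifold, they act as an explicit label cost. This gives an all-or-nothing threshold for $k$ in terms of the object's perimeter and the Henze–Penrose divergence. Finally, adding one constant to the denominators of the clustering term restores consistency even for $k=1$ and preserves the unary bounds needed for graph cuts.

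## 1 Introduction and Motivation

An energy that mixes clustering with regularization involves two graphs on the same pixels. The clustering term sees a graph linking similar features, and the regularizer sees the image grid. Each term is well understood alone. This paper studies the minimizers of their sum.

Let $\Omega$ be a square grid of $n$ pixels with 4-neighbor edges and distinct features $I_p\in\mathbb R^N$. A labeling $S$ partitions $\Omega$ into $K\ge2$ segments $S^1,\dots,S^K$, some possibly empty. We write $\|\partial S\|$ for the number of *cut* edges, that is, grid edges joining different labels. Likewise $\|\partial X\|$ counts the grid edges leaving a set $X$. Sets are identified with indicator vectors, and a prime denotes transposition. The Kernel Cut energy of Tang, Marin, Ben Ayed and Boykov [1] with Potts regularization is

$$E(S)=-\sum_{i=1}^K a(S^i)+\gamma\,\|\partial S\|,\qquad\gamma\ge0,\tag{1}$$

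where $a(X)$ measures the internal affinity of $X$.

### 1.1 Overview of Kernel Cut with the KNN kernel

Put $W_{pq}=1/k$ if $I_q$ is one of the $k$ features nearest to $I_p$, excluding $I_p$ itself, and $W_{pq}=0$ otherwise. Ties are broken by the lexicographic order of the features. The matrix $A=(W+W')/2$ is the KNN kernel of [1] divided by $2k$. We set

$$a(X)=\frac{X'AX}{w'X},\qquad a(\emptyset)=0 .$$

The weights $w=\mathbf 1$ give *average association* (AA), and $w=A\mathbf 1$ gives *normalized cut* (NC) [2]. In both cases $0\le a\le1$. For AA, $a(X)$ is the fraction of the links starting in $X$ that also end in $X$. We call

$$\Phi(S)=\sum_i\big(1-a(S^i)\big)$$

the *leakage* of $S$. The algorithm of [1] repeatedly replaces the first term of (1) by a unary upper bound and applies graph cuts. Its experiments mostly use $k=400$, with subsampling for speed, and show little sensitivity to $k$ or $\gamma$.

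### 1.2 Overview of known biases and consistency results

With a narrow fixed-width kernel, AA isolates a density mode. This is called Breiman's bias in [1], [3], where the KNN kernel is proposed as a cure. Zhang and Rohe [4] explain unbalanced spectral partitions of sparse random graphs by small dangling trees, and show that regularizing the graph suppresses them. These analyses concern the clustering term alone.

So do the known continuum limits. Balanced cuts of random geometric graphs converge once the degrees grow faster than $\log n$ [5], [6]. For telling two given samples apart, even a fixed $k$ is enough [7]. The limiting statistic there is governed by what is now called the Henze–Penrose divergence [8].

Graph and kernel statistics are also used to split sequences, often with a minimum segment length [9], [10]. Aue and Lee [11] prove consistency of penalized least-squares image segmentation. The methods of [12], [13] place pairwise constraints or grid edges inside the normalized ratios, which gives a different energy. We know of no earlier consistency or inconsistency theorem for (1).

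### 1.3 Summary of our approach

#### 1.3.1 Motivation

The results above suggest that a small $k$ should be enough for (1), provided $\gamma$ is tuned. However, the ratio $a(X)$ can reward a tiny segment as much as a large one, while the Potts term charges far less for it.

Take all pixels whose features lie in a small ball holding $m\gg k$ of them. Most of their links stay inside the ball. In the image these pixels may be completely scattered, so we call such a set a *speckle*. Even then its boundary is at most $4m$. A real object has boundary of order $\sqrt n$, and it leaks a constant fraction of its links if its features overlap those of the background. For $k\ll m\ll\sqrt n$ the speckle wins in both terms of (1). Unlike Breiman's bias, this happens even when the features have uniform density.

#### 1.3.2 Main contributions

- For every image and every $\gamma$, a minimizer satisfies $\|\partial S\|\,\Phi(S)^N\le Ck$ (Theorem 1). This holds for AA and NC, and extends to contrast-sensitive and $P^n$-Potts terms.
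- For independent pixels with arbitrary overlapping atomless distributions, regions of perimeter $O(\sqrt n)$ can be recovered when $k\gg\sqrt n$ and cannot when $k\le c\sqrt n$. An offset in the denominators removes the restriction on $k$ (Theorem 2).
- Uniformly in $\gamma$, the minimization splits into a noise-free problem on the grid and a speckle problem in feature space (Theorem 3). On a closed feature manifold the second problem is solved explicitly and amounts to a label cost (Theorem 4).
- For two regions satisfying an isoperimetric condition, this gives the threshold with its exact constant (Theorem 5). For a one-dimensional periodic feature such as hue, with perimeter $P$ and divergence $D$, it is $k^*=P/(4D)$ if $D\le\frac12$ and $k^*=(1-D)P$ if $\frac12\le D<1$.

Section 2 treats arbitrary images, and Sections 3 and 4 treat random ones. These sections concern global minimization without seeds or boxes. Section 5 returns to bound optimization and shows why it can find an object that does not minimize (1). Three lemmas are proved in the appendices. We report no experiments.

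## 2 Speckle Bias in Arbitrary Images

This section covers both AA and NC. Its constants $c,C>0$ depend only on $N$ and $K$. Let $r_p$ be the distance from $I_p$ to its $k$-th neighbor, let $B_p$ be the closed ball $B(I_p,r_p)$, and let $\Gamma(p)=\{q:A_{pq}>0\}$. The first lemma is classical [14], [15].

**Lemma 1 (bounded degrees).** *There is $\Lambda=\Lambda(N)$ such that each point of $\mathbb R^N$ lies in at most $\Lambda k$ balls $B_p$, each $|\Gamma(p)|\le\Lambda k$, and each row sum of $W+W'$ is at most $\Lambda$.*

*Proof.* Cover $\mathbb R^N\setminus\{z\}$ by $c_N$ cones with apex $z$ and angular diameter below $\pi/3$. Among the $p$ with $z\in B_p$ and $I_p$ in one cone, take the farthest from $z$. Every other such $q$ has $\|I_q-I_p\|<\|z-I_p\|\le r_p$, so there are fewer than $k$ others. Thus $z$ lies in at most $c_Nk+1$ balls. Taking $z=I_q$ bounds the in-degrees, and $\Lambda=c_N+2$ works. ∎

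Adding a pixel to $X$ changes $X'AX$ and $w'X$ by at most $\Lambda$. Since $w_p\ge\frac12$ and $a\le1$, every nonempty $X$ satisfies

$$|a(X)-a(Y)|\le4\Lambda\,|X\triangle Y|/|X|.\tag{2}$$

The next lemma is a local form of the separator theorem of Miller, Teng, Thurston and Vavasis [15]. We use Har-Peled's smallest-ball argument [16].

**Lemma 2 (speckles).** *There is $C_1\ge K$ such that for each integer $m$ with $k\le m\le n/C_1$:*

*(i) there are $K$ disjoint sets with $m\le|X_i|\le C_1m$ and $1-a(X_i)\le C_1(k/m)^{1/N}$;*

*(ii) there is a labeling $T$ with all $|T^i|\ge m$, with $n-|T^K|\le C_1m$, and with $\Phi(T)\le C_1(k/m)^{1/N}$.*

*Proof.* Let $U\subset\Omega$ have more than $m$ pixels. Let $B(z,r)$ be a smallest closed ball containing more than $m$ of their features. Then $r>0$. Each ball of radius $r/2$ contains at most $m$ of these features, so $B(z,3r)$ contains at most $Cm$. Draw $s$ uniformly from $[r,2r]$ and put $X=\{p\in U:I_p\in B(z,s)\}$. Then $m\le|X|\le Cm$.

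Let $V$ be the set of $p\in U$ for which $B_p$ meets $B(z,2r)$, and put $u_p=\min(1,r_p/r)$. For $p\in V$, the ball $B_p$ contains a ball of radius $u_pr$ lying in $B(z,4r)$. Comparing volumes and using Lemma 1 gives

$$\sum_{p\in V}u_p^N\le4^N\Lambda k .$$

Members of $V$ with features outside $B(z,3r)$ have $u_p=1$, so $|V|\le Cm$.

A link starting at $p\in U$ can join $X$ and $U\setminus X$ only if $B_p$ meets the sphere of radius $s$. This requires $p\in V$ and has probability at most $2u_p$. By Hölder's inequality, some $s$ gives

$$X'A(U\setminus X)\le\sum_{p\in V}u_p\le Cm(k/m)^{1/N}.$$

Start with $U=\Omega$ and repeat $K$ times, each time deleting the set just found. Links from $X_i$ to earlier sets were bounded at earlier steps, so $X_i'A(\mathbf 1-X_i)\le Cm(k/m)^{1/N}$. For both criteria $1-a(X)\le2X'A(\mathbf 1-X)/|X|$, which proves (i). For (ii), use $X_1,\dots,X_{K-1}$ and the complement of their union. ∎

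Now replace $\|\partial S\|$ in (1) by any regularizer satisfying

$$0\le R(S)\le b\,\big(n-\max_i|S^i|\big).\tag{3}$$

The Potts term satisfies (3) with $b=4$. For contrast-sensitive Potts terms on any neighborhood system, $b$ is the largest weighted degree. For the $P^n$-Potts term of [1], it is the largest number of factors containing one pixel.

**Theorem 1 (speckle bias).** *For any image and any $\gamma\ge0$, let $S$ minimize $\Phi+\gamma R$, where $R$ satisfies (3). Then*

$$R(S)\,\Phi(S)^N\le C\,b\,k .$$

*Moreover, either $n\,\Phi(S)^N\le Ck$ or $\gamma bk\ge c\,\Phi(S)^{N+1}$.*

*Proof.* We may assume $\Phi=\Phi(S)\in(0,K]$. Put $m=\lceil k(2C_1/\Phi)^N\rceil$, so that $k\le m\le Ck\Phi^{-N}$. If $m>n/C_1$, then $n\Phi^N\le Ck$, and $R(S)\le bn$ finishes the proof. Otherwise the labeling $T$ of Lemma 2 has $\Phi(T)\le\Phi/2$. Optimality of $S$ gives

$$\Phi/2+\gamma R(S)\le\gamma R(T)\le C\gamma bk\,\Phi^{-N}.$$

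This forces $\gamma>0$ and implies both claims. ∎

So a labeling with boundary $\sqrt n$ and constant leakage is optimal for no $\gamma$ unless $k$ is at least of order $\sqrt n$. For larger $k$ there is still a limit on detail.

**Corollary 1 (resolution limit).** *Let $S$ minimize (1), and let $m_0$ be the size of its smallest segment. Every connected component $U$ of a segment satisfies*

$$|U|\ge c\,\Phi(S)^{N+1}\,\frac{m_0}{k}\,\|\partial U\| .$$

*Proof.* Assume $m_0>0$. In the first alternative of Theorem 1, the claim follows from $\|\partial U\|\le4|U|$. In the second, give $U$ the label with which it shares the longest boundary. This removes at least $\|\partial U\|/K$ cut edges. By (2) it raises $\Phi$ by at most $8\Lambda|U|/m_0$. Hence $|U|\ge c\gamma m_0\|\partial U\|$, and the lower bound on $\gamma$ applies. ∎

A balanced minimizer with constant leakage therefore has no component thinner than order $n/k$.

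## 3 Recovery in Random Images

From here on the criterion is AA unless stated otherwise.

### 3.1 The model and its noise-free kernel

The true regions $G^1,\dots,G^J$ partition $\Omega$, with $|G^j|/n\to\alpha_j>0$ and $P:=\|\partial G\|=o(n)$. The features are independent, with $I_p\sim\mu_j$ for $p\in G^j$. The $\mu_j$ are fixed, distinct, atomless probability measures on $\mathbb R^N$. The number of neighbors is a deterministic sequence with $1\le k=o(n)$. Constants may now depend on the model.

**Conventions.** Images of all sizes are defined on one probability space, with any dependence between sizes. The results below hold on an event of probability one, simultaneously for all sequences of weights and labelings. In particular, $\gamma$ may be tuned after seeing the image and the ground truth. The results also hold along subsequences, to which we pass freely.

A sequence $S$ is a *near-minimizer* if its energy is within $o(1)$ of the minimum. For $J=K$, it *recovers* $G$ if it differs from $G$ in $o(n)$ pixels after a permutation of labels.

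**The noise-free kernel.** Let $\mu=\sum_j\alpha_j\mu_j$ and $\rho_j=d\mu_j/d\mu$, so that $\sum_j\alpha_j\rho_j=1$. Embed each $p\in G^j$ as $\phi_p=\rho_j\in L^2(\mu)$, and define

$$\bar A_{pq}=\frac{\langle\phi_p,\phi_q\rangle}{n},\qquad
\bar a(X)=\frac{X'\bar AX}{|X|}=\frac{\|\sum_jx_j\rho_j\|^2}{\sum_jx_j},\qquad x_j=\frac{|X\cap G^j|}{n},$$

with $\bar a(\emptyset)=0$. The last ratio has bounded gradient in $(x_j)$, and $\sum_jx_j\rho_j\le1+o(1)$. Hence

$$|\bar a(X)-\bar a(Y)|\le C|X\triangle Y|/n,\qquad\bar a(X)\le1+o(1),\qquad\bar a(\Omega)\to1.\tag{4}$$

Clustering with $\bar a$ is basic K-means for the points $\phi_p$. With $x_{ij}=|S^i\cap G^j|/n$, and omitting empty segments,

$$\sum_j\bar a(G^j)-\sum_i\bar a(S^i)=\sum_i\frac{\sum_{j<l}x_{ij}x_{il}\|\rho_j-\rho_l\|^2}{\sum_jx_{ij}}\ \ge0.\tag{5}$$

If $J=K$ and (5) tends to zero, then $S$ recovers $G$. Indeed, every limit of the matrix $(x_{ij})$ then has at most one nonzero entry in each row, and no zero column.

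Call a sequence of nonempty sets *solid* if $\|\partial X\|=o(|X|)$.

**Lemma 3 (solid sets do not over-fit).** *Every solid sequence satisfies $a(X)=\bar a(X)+o(1)$.*

*Proof.* See Appendix A. ∎

The lemma needs no lower bound on $k$. For $J=K$ it gives

$$\Phi(G)\to\Phi^*:=\sum_j\int\rho_j(1-\alpha_j\rho_j)\,d\mu .$$

This limit is positive unless the $\mu_j$ are mutually singular.

### 3.2 The square-root law

We treat (1) together with its repair. For a deterministic *offset* $0\le\tau=o(n)$, put

$$a_\tau(X)=\frac{X'AX}{|X|+\tau},\qquad E_\tau(S)=-\sum_ia_\tau(S^i)+\gamma\|\partial S\| .\tag{6}$$

The case $\tau=0$ is (1). We will use the grid isoperimetric inequality [17] in the form

$$\|\partial X\|\ge\sqrt{\min(|X|,\,n-|X|)}.\tag{7}$$

**Theorem 2 (square-root law).** *Let $J=K$.*

*(a) If $\gamma P\to0$ and $\gamma(k+\tau)\to\infty$, then every near-minimizer of $E_\tau$ recovers $G$. Such $\gamma$ exists whenever $k+\tau\gg P$.*

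*(b) If $\Phi^*>0$, there is $c>0$ such that for $k+\tau\le c\sqrt n$ no near-minimizer of $E_\tau$ recovers $G$, whatever $\gamma$ is.*

*Proof.* (a) A near-minimizer has $\gamma\|\partial S\|=O(1)$, so $\|\partial S\|=o(k+\tau)$. From $X'AX\le\min(|X|,|X|^2/k)$ we get $a_\tau(X)\le2|X|/(k+\tau)$. Along a subsequence, each segment either has size $o(k+\tau)$ and contributes $o(1)$, or is solid. By Lemma 3,

$$E_\tau(S)\ge-\sum_i\bar a(S^i)-o(1),\qquad E_\tau(G)=-\sum_j\bar a(G^j)+o(1).$$

Hence (5) tends to zero.

(b) Suppose $S$ recovers $G$. By (2), $\sum_i(1-a_\tau(S^i))\to\Phi^*$. By (7), $\|\partial S\|\ge c_0\sqrt n$ with $c_0=\frac12\min_j\sqrt{\alpha_j}$. Take $T$ from Lemma 2 with $m=\lfloor c_0\sqrt n/(4C_1)\rfloor$, which is admissible for small $c$. Then $\|\partial T\|\le\|\partial S\|$, and

$$\sum_i\big(1-a_\tau(T^i)\big)\le C_1(k/m)^{1/N}+K\tau/m\le\Phi^*/2$$

for small $c$. Thus $E_\tau(T)\le E_\tau(S)-\Phi^*/2+o(1)$. ∎

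For a fixed scene imaged at growing resolution, $P$ has order $\sqrt n$, and the two parts match. Part (a) with $\tau=0$ also recovers stripes of width $\gg n/k$. So the order of the resolution limit in Corollary 1 is correct.

## 4 The Hidden Label Cost and the Exact Threshold

To find the constant we must control every competitor. A small segment could shorten its boundary by using adjacent pixels, by adding filler pixels, or by hiding along the boundary of a large segment. We show that none of this helps. Throughout this section $\tau=0$ and $k\to\infty$.

### 4.1 Decoupling the two graphs

**Lemma 4 (small segments are scattered).** *Let $\|\partial S\|=O(k)$, and designate as "small" some labels whose segments have $O(k)$ pixels. Fix $\varepsilon>0$. For large $n$ there are subsets $Y_i\subset S^i$, one for each small label, and a labeling $\tilde S$ such that*

$$a(Y_i)\ge a(S^i)-4\varepsilon,\qquad\|\partial\tilde S\|+4\sum_i|Y_i|\le\|\partial S\|.$$

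*The labeling $\tilde S$ uses no small label and differs from $S$ in $O(k)$ pixels.*

*Proof.* See Appendix B. ∎

Define the value of $j$ speckles by

$$H_j=\max_{X_1,\dots,X_j\ \mathrm{disjoint}}\ \sum_{i=1}^j\big(a(X_i)-4\gamma|X_i|\big),\qquad H_0=0 .$$

This does not depend on where the features sit in the image. Empty sets are allowed, so $H_j$ is nondecreasing in $j$ and optimal sets satisfy $4\gamma|X_i|\le1$. Let $z(S)$ be the number of empty segments, and put

$$\bar E(S)=-\sum_i\bar a(S^i)+\gamma\|\partial S\|-H_{z(S)} .$$

**Theorem 3 (decoupling).** *For every sequence $\gamma$, $\min E=\min\bar E+o(1)$. If $\liminf\gamma k>0$, every near-minimizer of $E$ differs in $o(n)$ pixels from a near-minimizer of $\bar E$.*

*Proof.* Along a subsequence, either $\gamma k\to0$ or $\gamma k\ge c$.

In the first case choose $k\ll m\ll\min(n,1/\gamma)$. Lemma 2 gives $\min E\to-K$, and $H_j\to j$ for $j\le K$. By (4), $\bar E\ge-K-o(1)$ everywhere, and a constant labeling has $\bar E\to-K$.

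Now let $\gamma k\ge c$. Near-minimizers of either energy then have $\|\partial S\|=O(k)=o(n)$.

*Upper bound.* Let $S$ minimize $\bar E$. Give its unused labels to sets $X_i$ attaining $H_{z(S)}$. This changes $O(k)$ pixels and adds at most $4\sum_i|X_i|$ cut edges. Along a subsequence, each segment of $S$ has size $o(n)$ or at least $cn$. Segments of the first kind have $\bar a=o(1)$. For the second kind, Lemma 3 and (2) show that the new value of $a$ is $\bar a(S^i)+o(1)$. Thus $\min E\le\min\bar E+o(1)$.

*Lower bound.* Let $S$ be a near-minimizer of $E$. Along a subsequence, each $|S^i|/k$ is bounded or tends to infinity. Call the labels of the first kind small. The other segments are solid. Lemmas 3 and 4, with (4), give

$$
\begin{aligned}
E(S)&\ge-\sum_i\bar a(\tilde S^i)+\gamma\|\partial\tilde S\|-\sum_{i\ \mathrm{small}}\big(a(Y_i)-4\gamma|Y_i|\big)-4K\varepsilon-o(1)\\
&\ge\bar E(\tilde S)-4K\varepsilon-o(1).
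\end{aligned}
$$

Letting $\varepsilon\to0$ slowly proves both claims. ∎

### 4.2 The value of a speckle

We compute $H_j$ under the following assumption.

**(M)** *The measure $\mu$ has a continuous positive density on a compact smooth $d$-dimensional submanifold of $\mathbb R^N$ without boundary, and $k/\log n\to\infty$.*

Hue, orientation and unit-normalized descriptors take values in such manifolds. Let $U,V$ be independent and uniform in the unit ball of $\mathbb R^d$. Define

$$g(t)=\Pr\big(\|t^{1/d}U+V\|\le t^{1/d}\big),\qquad h(s)=\sup_{t\ge0}\big(g(t)-st\big).$$

Let $\psi(r)$ be the fraction of a unit ball covered by its translate at distance $r$. Then

$$g(t)=\int_0^1\psi\big((u/t)^{1/d}\big)\,du=tF(1/t),\qquad F(y)=\int_0^y\psi(u^{1/d})\,du .$$

The function $F$ is concave, so $g$ is concave. It is differentiable for $t>0$ and increases strictly from $0$ to $1$. Also $g(t)=t$ for $t\le2^{-d}$. Therefore $h$ is continuous, $h(0)=1$, and $h(s)=0$ exactly when $s\ge1$.

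**Lemma 5 (balls are the best speckles).** *Assume (M).*

*(i) If $|X|=O(k)$, then $a(X)\le g(|X|/k)+o(1)$.*

*(ii) For each $t>0$ there are $K$ disjoint sets with $|X_i|/k\to t$ and $a(X_i)\to g(t)$.*

*(iii) All row sums of $A$ tend to $1$ uniformly.*

*Proof.* See Appendix C. ∎

By (iii), the AA and NC energies differ by $o(1)$ uniformly and have the same near-minimizers. The next two theorems therefore hold for both.

**Theorem 4 (hidden label cost).** *Under (M), Theorem 3 holds with $\bar E$ replaced by the noise-free energy*

$$-\sum_i\bar a(S^i)+\gamma\|\partial S\|+h(4\gamma k)\sum_i[\,|S^i|>0\,]-K\,h(4\gamma k).\tag{8}$$

*Proof.* It suffices to show $H_j=j\,h(4\gamma k)+o(1)$ for $j\le K$. We may assume $4\gamma k\to s\in[0,\infty]$. The case $s=0$ was settled in the proof of Theorem 3. If $s>0$, optimal sets have size $O(k)$, and Lemma 5(i) gives the upper bound. For the lower bound use empty sets if $s\ge1$. Otherwise use Lemma 5(ii) with a $t$ attaining $h(s)$. ∎

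The third term of (8) is the usual label cost [18]. It appears although (1) has no such term, because a label spent on a real region can no longer collect the value of a speckle. It vanishes exactly when $\gamma\ge1/(4k)$.

### 4.3 The threshold for two regions

Let $J=K=2$, and put

$$D=\alpha_1\alpha_2\|\rho_1-\rho_2\|^2=1-\Phi^* .$$

For densities $f_1,f_2$ this is the Henze–Penrose divergence $1-\int f_1f_2/(\alpha_1f_1+\alpha_2f_2)$.

Near the threshold, the Potts term may also round off the object. To separate this familiar effect from ours, we borrow a notion from total variation theory [19]. Call $G$ *calibrable* if

$$\|\partial X\|\ge P\,\left|\frac{|X\cap G^1|}{|G^1|}-\frac{|X\cap G^2|}{|G^2|}\right|\qquad\text{for all }X\subset\Omega.\tag{9}$$

**Examples.** View pixels as unit squares. By the divergence theorem, (9) holds if there is a Lipschitz vector field with components in $[-1,1]$, no flux through the image border, and divergence $P/|G^1|$ on $G^1$ and $-P/|G^2|$ on $G^2$. For a straight vertical boundary, take a horizontal field with a tent profile. For a centered square of half-side $\ell$ in an image of half-side $L$, take $x\,\omega(\|x\|_\infty)$, where

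$$\omega(r)=\frac1\ell\quad(r\le\ell),\qquad\omega(r)=\frac{\ell\,(L^2-r^2)}{r^2(L^2-\ell^2)}\quad(r\ge\ell).$$

**Theorem 5 (exact threshold).** *Assume (M). Let $G$ be calibrable, with $P=O(\sqrt n)$ and $P/(4k)\to t\in(0,\infty)$.*

*(a) If $D>g(t)$, then for $\gamma=g'(t)/(4k)$ every near-minimizer of $E$ recovers $G$.*

*(b) If $D<g(t)$, no near-minimizer recovers $G$, whatever $\gamma$ is. If also $\liminf\gamma k>0$, every near-minimizer puts all but $o(n)$ pixels in one segment.*

*Proof.* Write $h=h(4\gamma k)$ and $y=\|\partial S\|/P$. For a nonconstant labeling, let $\kappa$ be the squared correlation of the indicators of $S^1$ and $G^1$ at a uniformly random pixel. A squared correlation is the product of the two regression slopes. Here one slope lies in $[-1,1]$, and the other is the difference in (9). Hence $\kappa\le\min(1,y)$.

The between-cluster variance of the points $\phi_p$ is

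$$\bar a(S^1)+\bar a(S^2)-\bar a(\Omega)=D\kappa+o(1).$$

Up to $o(1)$, minimizing (8) therefore means maximizing a value that equals $h$ for constant labelings and $D\kappa-\gamma Py$ for all others.

(a) Here $\gamma P\to tg'(t)$, and concavity gives $h=g(t)-tg'(t)$. The value of $G$ tends to $D-tg'(t)>h\ge0$. Any nonconstant labeling has value at most $\kappa(D-\gamma P)$. So near-minimizers of (8) have $\kappa\to1$, which makes (5) tend to zero. Theorem 4 transfers this to $E$.

(b) If $\gamma k\to0$, then $\min E\to-2$, so near-minimizers have $\Phi\to0$. Recovery would instead give $\Phi\to1-D>0$.

Suppose next that $\gamma k\ge c$. Put $t_n=P/(4k)$, so that $h\ge g(t_n)-\gamma P$. A nonconstant labeling has value at most

$$\min(1,y)\,(D-\gamma P)\le h-\min(1,y)\,\big(g(t_n)-D\big).$$

Thus near-minimizers of (8) have $y\to0$. By (7), one of their segments has $o(n)$ pixels. Theorem 4 transfers this to $E$. ∎

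For $D<1$, the critical number of neighbors is therefore

$$k^*=\frac{P}{4\,g^{-1}(D)} .$$

**Explicit cases.** For $d=1$ we have $g(t)=t$ when $t\le\frac12$ and $g(t)=1-1/(4t)$ otherwise. This gives the formulas in Section 1.3.2. For a centered $500\times500$ square in a megapixel image with $D=\frac12$, the asymptotic formula evaluates to $k^*=1000$. In any dimension, $k^*=P/(4D)$ when $D\le2^{-d}$.

**Noise channels help.** Appending an independent uniform angle to each feature raises $d$ and leaves $D$ unchanged. For fixed $t$, $g(t)\to0$ as $d\to\infty$, because $\|t^{1/d}U+V\|\to\sqrt2$ in probability. So finitely many channels of pure noise turn any instance of case (b) into an instance of case (a).

## 5 Consequences for Bound Optimization

### 5.1 Kernel bounds with an offset

By Theorem 2, an offset with $P\ll\tau\ll n$ makes (6) consistent even for $k=1$. The offset also keeps the structure on which the algorithm of [1] depends. Choose a diagonal shift $\delta\ge0$ such that $\mathcal K=A+\delta\,\mathrm{Id}$ is positive semi-definite, and put

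$$e(X)=-\frac{X'\mathcal KX+\delta\tau}{\mathbf 1'X+\tau},\qquad
\nabla e(X)=\frac{X'\mathcal KX+\delta\tau}{(\mathbf 1'X+\tau)^2}\,\mathbf 1-\frac{2\,\mathcal KX}{\mathbf 1'X+\tau}.$$

**Proposition 1 (offset kernel bound).** *Let $\tau>0$ and let $S_0$ be any labeling. Up to an additive constant,*

$$\sum_i\nabla e(S_0^i)'S^i+\gamma\|\partial S\|\tag{10}$$

*is an upper bound for $E_\tau(S)$ that is tight at $S_0$.*

*Proof.* Lemma 1 of [1] states that $-Z'MZ/v'Z$ is concave on $\{v'Z>0\}$ when $M$ is positive semi-definite. Take $Z=(X,1)$, $v=(\mathbf 1,\tau)$ and $M=\operatorname{diag}(\mathcal K,\delta\tau)$. This shows that $e$ is concave on $X\ge0$, so it lies below its tangent planes. On Boolean vectors, $e(X)=-a_\tau(X)-\delta$. ∎

### 5.2 The iteration can outperform its energy

Our negative results are compatible with the experiments of [1], whose algorithm is local and starts from an informative labeling. Consider one step with $\tau=0$ and any fixed $\delta\ge0$, whether or not $\mathcal K$ is positive semi-definite.

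**Proposition 2 (one-step recovery).** *Let $J=K$, $\gamma P\to0$ and $\gamma n\to\infty$. Suppose that $\|\partial S_0\|=o(n)$, that $|S_0^i|/n\to x_i>0$, and that the mean of $\phi_p$ over $S_0^i$ tends to $m_i$. If*

$$\|\rho_j-m_j\|^2+\delta/x_j<\|\rho_j-m_i\|^2-\delta/x_i\qquad\text{for all }i\ne j,\tag{11}$$

*then every minimizer of (10) recovers $G$, for any $1\le k=o(n)$.*

*Proof.* The unary part of (10) is uniformly bounded, so a minimizer has $\|\partial S\|=O(1/\gamma)=o(n)$. By Lemma 3, $X'(A-\bar A)X=o(n)$ whenever $\|\partial X\|=o(n)$; for sets of size $o(n)$ this is trivial. Applying it to unions of $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ gives $X'(A-\bar A)Y=o(n)$ for any two such sets.

We may thus replace $A$ by $\bar A$ in (10), both at $S$ and at $G$. Up to a constant and $o(1)$, the unary part becomes

$$\frac1n\sum_i\sum_{p\in S^i}\Big(\|\phi_p-m_i\|^2+\frac{\delta}{x_i}\big(1-2[p\in S_0^i]\big)\Big).$$

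By (11), each wrong label costs at least $c/n$ more than the right one. Since $\gamma P\to0$, comparison with $G$ leaves only $o(n)$ wrong labels. ∎

For $K=2$ the step is a single graph cut. With $\delta=0$, condition (11) says only that $S_0^1$ is positively correlated with $G^1$ in the limit. For fixed $k$ and overlapping distributions, this one step finds the object, while exact minimization of the same energy loses it.

## APPENDIX A (Proof of Lemma 3)

We use two standard inequalities. First, suppose a function of $n$ independent variables changes by at most $B$ when one variable is changed. Then it deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/(nB^2)}$ [20].

Second, suppose $Z_1,Z_2,\ldots\in[0,B]$ are revealed in turn, and their conditional means sum to at most $\nu$. Then

$$\Pr\Big(\sum_lZ_l\ge x\Big)\le(e\nu/x)^{x/B}.\tag{A-1}$$

For $x>\nu$, this follows from $e^{sZ/B}\le1+(e^s-1)Z/B$ and Markov's inequality with $e^s=x/\nu$.

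**Means.** Changing $I_p$ alters row $p$ of $W$, and swaps at most one neighbor in each of at most $2\Lambda k$ other rows. So it changes $X'WY$ by at most $3\Lambda$, for any sets $X,Y$. We claim that

$$\mathbb E\,(G^i)'WG^j=n\,\alpha_i\alpha_j\langle\rho_i,\rho_j\rangle+o(n).\tag{A-2}$$

Limits of this kind are known [7]; we derive this one by Stone's argument [14].

Couple our sample with $n$ independent labeled points whose labels have probabilities $\alpha_j$. As unordered collections, the two can be made to differ in $o(n)$ points on average. Each such point changes the statistic by at most $4\Lambda$, so it is enough to treat the second sample.

Given the features, its labels are independent with probabilities $\alpha_j\rho_j(I_p)$. The mean is therefore $\alpha_i\alpha_j\,\mathbb E\sum_{p,q}W_{pq}\rho_i(I_p)\rho_j(I_q)$. For any bounded uniformly continuous $f$, Lemma 1 gives

$$\frac1n\mathbb E\sum_{p,q}W_{pq}|\rho_j(I_q)-\rho_j(I_p)|\le\Lambda\|\rho_j-f\|_{L^1(\mu)}+\frac1n\mathbb E\sum_{p,q}W_{pq}|f(I_q)-f(I_p)|.$$

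The last term tends to zero, because $k=o(n)$ implies $r_p\to0$ in probability. The first can be made arbitrarily small. As $\rho_i$ is bounded, this proves (A-2).

For $p\ne q$, the mean of $W_{pq}$ depends only on the regions containing $p$ and $q$. Hence (A-2) gives $\mathbb E\,a(X)=\bar a(X)+o(1)$, uniformly over deterministic sets $X$.

**Counting.** Fix $\varepsilon>0$. We will choose a small $\theta$ and then a small $\eta$. We bound the probability that some $X$ with $\|\partial X\|\le\eta|X|$ has $|a(X)-\bar a(X)|>\varepsilon$. A set is determined, up to complement, by its boundary edges. So the number of such sets of size $m$ is at most

$$2\big(2en/(\eta m)\big)^{\eta m}.\tag{A-3}$$

**Sets with $m\le\theta n$.** For small $\theta$ we have $\bar a(X)\le C\theta\le\varepsilon$, so only the event $a(X)>\varepsilon$ matters. Condition on the unordered set of features in each region. This fixes the KNN graph on the features, and they are placed uniformly at random within their regions.

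Reveal the features of the pixels of $X$ one at a time. Each adds at most $\Lambda$ to the running value of $X'WX$, with conditional mean at most $Cm/n$. By (A-1), for small $\theta$,

$$\Pr\big(a(X)>\varepsilon\big)\le\big(Cm/(\varepsilon n)\big)^{\varepsilon m/\Lambda}\le(m/n)^{\varepsilon m/(2\Lambda)} .$$

For small $\eta$, (A-3) is at most $2(n/m)^{\varepsilon m/(4\Lambda)}$. Also $m\ge1/\eta$, since $\|\partial X\|\ge1$. The function $m\log(n/m)$ increases on this range. The total probability is thus at most $2n(\eta n)^{-\varepsilon/(4\Lambda\eta)}$, which is summable for small $\eta$.

**Sets with $m>\theta n$.** By bounded differences, each set fails with probability at most $2e^{-c\varepsilon^2\theta^2n}$ for large $n$. There are at most $2(2e/\eta)^{\eta n}$ sets, so the total is again summable for small $\eta$.

The Borel–Cantelli lemma, applied for each rational $\varepsilon$, completes the proof. ∎

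## APPENDIX B (Proof of Lemma 4)

We first cover the useful part of a small segment by a few neighborhoods $\Gamma(u)$. The greedy construction is in the spirit of the graph containers of Kleitman and Winston [21].

**Lemma 6 (cores).** *For every set $X$ and every $\varepsilon>0$ there is $Y\subset X$, covered by at most $|X|/(\varepsilon k)$ sets $\Gamma(u)$, with $Y'AY\ge X'AX-2\varepsilon|X|$.*

*Proof.* Start with $Y=\emptyset$. While some $\Gamma(u)$ contains more than $\varepsilon k$ pixels of $X\setminus Y$, add those pixels to $Y$. This takes at most $|X|/(\varepsilon k)$ steps. The entries of $A$ are at most $1/k$, so at the end $X'A(X\setminus Y)\le\varepsilon|X|$. ∎

Call a pixel of a set $Z$ *$\ell$-crowded* if it lies within $\ell_\infty$-distance $\ell$ of the image border or of another pixel of $Z$.

**Lemma 7 (neighborhoods are scattered).** *For each fixed $\ell$, the number of $\ell$-crowded pixels of $\Gamma(u)\cup\Gamma(v)$ is $o(k)$, uniformly in $u,v$.*

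*Proof.* Condition on the feature sets as in Appendix A, and regard $u,v$ as features. Reveal the locations of the at most $2\Lambda k$ features of $\Gamma(u)\cup\Gamma(v)$ in turn. Call a step bad if it lands within distance $\ell$ of the border or of an earlier location. Its conditional probability is at most $\beta=C_\ell(k+\sqrt n)/n$, which tends to zero.

Each crowded pixel lies within distance $\ell$ of a bad step. So $\varepsilon k$ crowded pixels require at least $\varepsilon k/(2\ell+1)^2$ bad steps. By (A-1), the probability that this happens for some pair $u,v$ is at most $n^2(C\beta)^{ck}$, with $c,C$ depending on $\varepsilon$ and $\ell$.

This is $O(n^{-2})$. For $k\le\sqrt n$, use $C\beta\le n^{-1/3}$ and $k\to\infty$. For $k>\sqrt n$, use $C\beta\le1/e$. Now apply the Borel–Cantelli lemma. ∎

*Proof of Lemma 4.* Apply Lemma 6 to each small segment, and let $Z$ be the union of the resulting cores. It is covered by a bounded number of neighborhoods. Fix an integer $\ell$. By Lemma 7, only $o(k)$ pixels of $Z$ are $2\ell$-crowded. Around each of the others, take the square of radius $\ell$. These squares are disjoint and lie in $\Omega$.

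Each square contains $\ell$ concentric rings, which are disjoint cycles of the grid. Call its center *good* if some ring carries a single label that is not small. If the center is not good, every ring contains a cut edge or a pixel with a small label. There are $O(k)$ such edges and pixels in the whole image, so only $O(k/\ell)$ centers are not good. Choose $\ell$ so that, for large $n$, all but $\varepsilon k$ pixels of $Z$ are good.

Let $Y_i$ be the set of good pixels in $S^i$. Deleting at most $\varepsilon k$ pixels from a core lowers its quadratic form by at most $2\varepsilon|S^i|$. Hence $Y_i'AY_i\ge(S^i)'AS^i-4\varepsilon|S^i|$, and so $a(Y_i)\ge a(S^i)-4\varepsilon$.

For each good pixel, choose such a ring and fill its interior with the ring's label. This creates no cut edge. It removes at least four, one on each of the four axis-parallel paths from the pixel to the ring. Finally, merge all small labels into one label that is not small; one exists because $k=o(n)$. Merging creates no cut edge either. The resulting labeling $\tilde S$ satisfies the boundary inequality and differs from $S$ in $O(\ell^2k)$ pixels. ∎

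## APPENDIX C (Proof of Lemma 5)

**Local limit.** Let $f$ be the density of $\mu$ on the manifold, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$. Define $r(x)$ by $nf(x)v_d\,r(x)^d=k$. It has order $(k/n)^{1/d}$, uniformly in $x$. We claim that, almost surely, for every sequence $x_n\to x$ on the manifold,

$$\lambda_n:=\frac1k\sum_p\delta_{y_p}\longrightarrow\lambda\quad\text{vaguely},\qquad y_p=\frac{I_p-x_n}{r(x_n)}.\tag{C-1}$$

Here $\lambda$ is Lebesgue measure on the tangent space at $x$, divided by $v_d$.

Fix a compactly supported Lipschitz test function. The mean of its $\lambda_n$-integral converges to its $\lambda$-integral, as one sees by writing the manifold locally as a graph. By Bernstein's inequality, a deviation of $\varepsilon$ from the mean has probability at most $2e^{-ck}$. As a function of the center and the scale, the integral has Lipschitz constant $O(n^3)$. An $n^{-4}$-net of centers and of scales of order $(k/n)^{1/d}$ has polynomial size. Since $k\gg\log n$, a union bound and the Borel–Cantelli lemma apply. A countable dense family of test functions gives (C-1).

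Taking $x_n=I_p$ in (C-1) shows that $r_p/r(I_p)\to1$ uniformly in $p$. So all links have length $O((k/n)^{1/d})$. Moreover, for each $\varepsilon>0$, for large $n$, and for $p\ne q$ with $y_p,y_q$ in a fixed bounded set,

$$[\,\|y_p-y_q\|\le1-\varepsilon\,]\le kA_{pq}\le[\,\|y_p-y_q\|\le1+\varepsilon\,].\tag{C-2}$$

Together with (C-1), this proves (iii).

**Proof of (ii).** Fix $K$ distinct points $x$ of the manifold. Around each, take the pixels with features in $B(x,t^{1/d}r(x))$. These sets are disjoint for large $n$. Let $B_t$ be the centered tangent ball with $\lambda(B_t)=t$. By (C-1) and (C-2), each set has $|X|/k\to t$ and

$$\frac{X'AX}{k}\to\iint_{B_t\times B_t}[\,\|y-\tilde y\|\le1\,]\,d\lambda(y)\,d\lambda(\tilde y)=t\,g(t).$$

**Proof of (i).** By Lemma 6 and the monotonicity of $g$, we may assume that $X$ is covered by a bounded number of sets $\Gamma(u)$. This costs an arbitrarily small error $2\varepsilon$.

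Along a subsequence, each distance between the features of these $u$, divided by $(k/n)^{1/d}$, is bounded or tends to infinity. So $X$ splits into boundedly many pieces, each of bounded rescaled diameter, with no links between them. The value $a(X)$ is a weighted average of the values of the pieces. It is therefore enough to treat one piece, with $|X|/k\to t$. If $t=0$, use $a(X)\le|X|/k$.

Let $t>0$. Along a further subsequence, the restriction of $\lambda_n$ to $X$ converges weakly to $\chi\lambda$, where $0\le\chi\le1$ and $\int\chi\,d\lambda=t$. By (C-2),

$$\limsup\frac{X'AX}{k}\le\iint[\,\|y-\tilde y\|\le1\,]\,\chi(y)\chi(\tilde y)\,d\lambda(y)\,d\lambda(\tilde y).$$

The Riesz rearrangement inequality [22, Thm. 3.7] says that this integral does not decrease when $\chi$ is replaced by its symmetric decreasing rearrangement $\chi^*$. The convolution of $\chi^*$ with the indicator of the unit ball is radially nonincreasing. Among functions with values in $[0,1]$ and integral $t$, the indicator of $B_t$ maximizes the integral against such a function. We may therefore replace one factor $\chi^*$ by that indicator, and then the other. The result is $t\,g(t)$, so $\limsup a(X)\le g(t)$. ∎
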